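\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{When Idle Transmission Rights Lower Prices \\ in Two-Stage Electricity Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unused Physical Transmission Rights (PTRs) are usually regarded as harmful to consumers. We show that day-ahead trading reverses this on small interconnectors. The setting is a two-stage Cournot market with linear demand, constant marginal costs, $m$ identical local generators, and rights held by exporters. Suppose that the price under full use of the line exceeds the exporters' cost. If the capacity is below an explicit threshold, every pure equilibrium with idle rights has a lower expected price than compulsory full use. For known demand, the threshold is $m/(m^2+m+1)$ of the demand at the local marginal cost, and it is sharp. For known demand, we also prove that a pure equilibrium exists for every allocation of rights among exporters with a common cost, and we find the lowest price that a congestion charge can induce on a small line. At that price the line carries no power.
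\end{abstract}

\section*{Introduction}

A generator that holds a PTR may export across a border, but need not do so. Joskow and Tirole \cite{JT} showed that withholding such rights can enhance market power, and studied capacity-release rules as a remedy. Gilbert, Neuhoff and Newbery \cite{GNN} studied how rights should be allocated. In a Cournot market with one round of electricity trading the case against withholding is immediate, because every idle right reduces supply and raises the price.

Electricity, however, is sold in several rounds, and Allaz and Vila \cite{AV} showed that generators then sell early to take market share from their rivals. De Belloy de Saint-Li\'enard, Marecek and Kungurtsev \cite{BMK} combined the two features. In their model, two duopolies trade day-ahead and spot, and each generator's exports are capped by its own PTRs. They exhibit rights withholding and discuss two remedies: a use-it-or-sell-it rule, and a negative congestion cost.

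We ask whether consumers in this model want the rights to be used at all. An exporter with spare rights reacts to the spot price, so a local generator can displace it by selling day-ahead. An exporter at its cap cannot be displaced in this way. Filling the line therefore adds imports but removes local day-ahead sales. This second effect is absent from the day-ahead conditions of \cite{BMK}, which hold the multipliers of the transmission constraints fixed. For linear demand, constant costs and pure strategies, we obtain:
\begin{itemize}
\item an equilibrium for every allocation of rights, when demand is known and each zone has one marginal cost (Theorem~\ref{thm:exist}). An example shows that existence can fail when the exporters' costs differ.
\item a sharp capacity threshold below which idle rights lower the expected price relative to full use. It holds for any finite set of demand scenarios in which the full-use price exceeds the exporters' cost (Theorem~\ref{thm:main}). For a local duopoly with known demand, the threshold is $2/7$ of the demand at the local marginal cost.
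\item the lowest price that a congestion cost can induce, and the lowest that it can guarantee, on a small line with known demand (Theorem~\ref{thm:eta}). An empty line of capacity $K$ can lower the price by order $\sqrt K$, whereas a full line lowers it by order $K$.
\end{itemize}

Several ingredients are known. Murphy and Smeers \cite{MS} and Adilov \cite{Adilov} showed that binding capacities undermine the Allaz--Vila effect. Cai, Agarwal and Wierman \cite{CAW} explained how firms exploit the inflexibility of a constrained rival. They also found that symmetric equilibria can fail to exist in a model with Stackelberg leaders and identical capped followers. Su \cite{Su} proved existence with asymmetric costs and no capacities, and Bushnell \cite{Bushnell} solved the symmetric uncapped oligopoly. Borenstein, Bushnell and Stoft \cite{BBS} showed that a line with no flow can increase competition when a system operator arbitrages between the zones. Under price competition, Krishna \cite{Krishna} showed that import quotas soften rivalry, and Leahy and Neary \cite{LN} that the mere threat of imports can raise welfare. To our knowledge, the comparison of idle with compulsorily used rights under day-ahead trading is new, as are the three theorems above.

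\section{Cournot competition in a two-stage market with transmission rights}

\subsection{Description of the model}
As in \cite{BMK}, constant marginal costs make the two zones independent once the rights are allocated, so we study zone A only. It has $m\ge1$ local generators with marginal cost $\alpha$ and no capacity limit. There are $r\ge 1$ exporters from zone B with delivered cost $\gamma=\alpha_B+\eta$, where $\eta\in\mathbb R$ is the congestion cost. They hold rights $K_1\ge\dots\ge K_r>0$, with total $K$. Exporters without rights are omitted. Two duopolies correspond to $m=r=2$.

We choose the unit of quantity so that total sales $Q$ give the price $D-Q$, and we assume $D>\alpha$. Demand is known in this section. Table~\ref{tab} lists the notation.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Symbol & Definition\\
\midrule
$c_i$, $K_i$ & cost and cap of generator $i$ (a local generator has cap $\infty$)\\
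$f_i$, $y_i$, $x_i=f_i+y_i$ & its day-ahead, spot and total sales\\
$\mu_i=p-c_i$, $\sigma_i=K_i-x_i$ & its margin at the price $p$, and its slack\\
$u=p-\alpha$, $v=p-\gamma$ & margins of local generators and of exporters\\
$a=D-\alpha$ & demand at the local marginal cost\\
$W$ & idle rights, that is, $K$ minus imports\\
\bottomrule
\end{tabular}
\caption{Notation.}\label{tab}
\end{table}

The generators first choose $f_i\in[0,K_i]$ simultaneously. They observe these sales and then choose $y_i\in[0,K_i-f_i]$. Throughout, \emph{equilibrium} means subgame-perfect equilibrium in pure strategies.

\begin{assumption}[No arbitrage]\label{ass}
Generators are risk neutral, and the day-ahead price equals the spot price expected given the day-ahead sales.
\end{assumption}

\subsection{Generation game}
In the spot market, generator $i$ maximizes the strictly concave function $(D-\sum_jx_j-c_i)y_i$ of $y_i$. The optimality condition says that $y_i$ is the projection of $p-c_i$ on $[0,K_i-f_i]$. Hence the spot equilibrium is the unique solution of
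\begin{equation}\label{eq:spot}
x_i=S_i(p):=\min\{K_i,\;f_i+(p-c_i)^+\},\qquad p+\sum_iS_i(p)=D .
\end{equation}
By Assumption~\ref{ass}, the total profit of generator $i$ is $(p-c_i)x_i$.

\subsection{Day-ahead market equilibrium}
This profit need not be concave in $f_i$. By selling less, a generator can push its rivals to their caps and then face a less elastic residual demand. First-order conditions are therefore not enough. The following characterization holds for arbitrary costs and caps.

\begin{lemma}\label{lem:char}
Let $0\le x_i\le K_i$ and $p+\sum_ix_i=D$. Put
\[
\ell=\#\{j:\mu_j>0,\ \sigma_j>0\},\qquad
\Phi_i(t)=t+\sum_{j\ne i}\min\bigl\{\sigma_j,\,(t+\min\{\mu_j,0\})^+\bigr\}.
\]
Then $(p,x)$ is an equilibrium outcome if and only if, for every $i$:
\begin{itemize}
\item[] (E0) if $\mu_i\le0$, then $x_i=0$;
\item[] (E1) if $\mu_i>0$ and $\sigma_i>0$, then $x_i\ge\ell\mu_i$;
\item[] (E2) if $\mu_i>0$, then $\Phi_i(t)\ge x_it/(\mu_i+t)$ for all $t>0$.
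\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:char}.
\end{proof}

Here $\Phi_i(t)$ is the output that $i$ must give up to raise the price by $t$. Letting $t\to0$ in (E2) gives, for $\mu_i>0$,
\begin{equation}\label{eq:upper}
x_i\le\mu_i\bigl(1+\#\{j\ne i:\mu_j\ge0,\ \sigma_j>0\}\bigr).
\end{equation}
We also note that $K<a$ implies $u>0$ in every equilibrium. Otherwise the local generators would sell nothing by (E0), and then $p\ge D-K>\alpha$.

\begin{theorem}[Existence]\label{thm:exist}
Let demand be known. For all $m,r\ge1$, all zonal costs $\alpha<D$ and $\gamma$, and every allocation $K_1,\dots,K_r$, an equilibrium exists. It can be chosen so that, for some $h\in\{0,\dots,r\}$, the $h$ largest holders leave rights idle and the others use all of theirs.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exist}.
\end{proof}

\begin{remark}\label{rem:non}
The common cost of the exporters cannot be dropped. Appendix~\ref{app:non} gives a market with exporters from two zones that has no equilibrium.
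\end{remark}

\section{Model 1: Compulsory use of the rights}

\subsection{Description of the model}
As in \cite{BMK}, the intercept now takes finitely many values $D_s$, each with positive probability. The scenario $s$ is revealed between the two stages. Equation~\eqref{eq:spot} holds in each scenario, and generator $i$ maximizes $\E[(p-c_i)x_i]$.

We compare this market with one in which every right must be used, by its holder or by an exporter who buys it. Imports then equal $K$ in all scenarios, and only the local generators have a choice to make. We call this regime \emph{full use}. Define
\[
u^F_s=\frac{\E D-\alpha-K}{m^2+1}+\frac{D_s-\E D}{m+1},\qquad p_s^F=\alpha+u^F_s .
\]

\begin{lemma}\label{lem:full}
If all $u^F_s$ are positive, the full-use market has a unique equilibrium. Its prices are $p^F_s$, and each local generator sells $(m-1)\E u^F$ day-ahead.
\end{lemma}
\begin{proof}
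See Appendix~\ref{app:full}.
\end{proof}

\subsection{Resolution of the model}

\begin{theorem}[Idle rights lower the price]\label{thm:main}
Suppose that in every scenario
\begin{equation}\label{eq:thin}
p^F_s>\gamma\qquad\text{and}\qquad K\le m\,u^F_s .
\end{equation}
Then, for every allocation of the rights, every equilibrium of the unregulated market satisfies $\E p\le\E p^F$. The inequality is strict if some rights are idle in some scenario.

For known demand, the second condition in \eqref{eq:thin} reads
\[
K\le\frac{m}{m^2+m+1}\,a ,
\]
and it is sharp. For every larger $K<a$ there is a cost $\gamma<p^F$ such that, with a single holder, the unique equilibrium price exceeds $p^F$.
\end{theorem}

\begin{proof}
Let $F$ be the total day-ahead sales of the local generators, and put $\Delta=F-m(m-1)\E u^F$. With $G(p)=p+m(p-\alpha)^+$, market clearing in the two regimes gives
\begin{equation}\label{eq:G}
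G(p_s)-G(p_s^F)=W_s-\Delta .
\end{equation}
By \eqref{eq:spot}, $p_s$ is increasing and $W_s$ is nonincreasing in $D_s$. If $p_s<p^F_s$ in the scenario with the lowest demand, then \eqref{eq:G} is negative in every scenario, and the first claim follows. Otherwise $p_s\ge\min_{s'}p^F_{s'}>\max\{\alpha,\gamma\}$ for all $s$. In that case $W_s<K$, and \eqref{eq:G} becomes
\begin{equation}\label{eq:diff}
(m+1)(u_s-u^F_s)=W_s-\Delta .
\end{equation}
Assume that $\E p\ge\E p^F$, which means $\Delta\le\E W$. We show that then $W_s=0$ and $p_s=p^F_s$ for all $s$.

Let $h_s$ be the left slope at $p_s$ of the import curve, which is the sum of the exporters' functions $S_j$. Since $p_s>\gamma$, we have $h_s\ge1$ whenever $W_s>0$. A local generator earns $u_s(f_i+u_s)$, and raising $f_i$ lowers $u_s$ at the rate $1/(m+h_s+1)$. The right derivative of its profit in scenario $s$ is therefore
\[
u_s-\frac{2u_s+f_i}{m+h_s+1}
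=\frac1{m+1}\Bigl[(m-1)u_s-f_i+\frac{h_s}{m+h_s+1}(2u_s+f_i)\Bigr].
\]
Its expectation is at most zero. Summing over the local generators and using $\E u\ge\E u^F$, we get
\begin{equation}\label{eq:foc}
\Delta\ \ge\ F-m(m-1)\E u\ \ge\ \frac{\E\bigl[\one_{\{W>0\}}(2mu+F)\bigr]}{m+2}\ \ge\ 0 .
\end{equation}
Let $\rho$ be the probability that $W>0$, so that $\E W-\rho\Delta\ge0$. By \eqref{eq:thin} and \eqref{eq:diff},
\[
F\ge(m-1)K+\Delta,\qquad
2m\,\E[\one_{\{W>0\}}u]\ge2\rho K+\frac{2m}{m+1}(\E W-\rho\Delta)\ge2\rho K+\E W-\rho\Delta .
\]
Substituting these in \eqref{eq:foc} gives
\[
(m+2)\Delta\ge(m+1)\rho K+\E W .
\]
If $\rho>0$, then $\rho K>\E W$ and so $\Delta>\E W$, a contradiction. Hence $\rho=0$ and $\Delta=0$, and \eqref{eq:diff} gives $p_s=p^F_s$ for all $s$.

For known demand, $a=(m^2+1)u^F+K$, which gives the stated form of the threshold. Now let $mu^F<K<a$ and $r=1$. Take $\gamma=p^F-\varepsilon$ with $0<(m+1)\varepsilon<K-mu^F$. An equilibrium exists by Theorem~\ref{thm:exist}, and it has $u>0$. If $p\le\gamma$, there are no imports, and \eqref{eq:upper} gives $a\le(m^2+m+1)u<(m^2+m+1)u^F<a$, which is absurd. So $p>\gamma$. If $W=0$, then (E1) and \eqref{eq:upper} give $p=p^F$ and $K\le(m+1)\varepsilon$, which is false. So $W>0$, and by (E1) and \eqref{eq:upper} every generator sells $(m+1)\mu_i$. Market clearing yields
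\[
p-p^F=\frac{K-mu^F-(m+1)\varepsilon}{(m+1)^2+1}>0. \qedhere
\]
\end{proof}

\begin{remark}
The first part of the proof uses only the following properties of the import curve. It is continuous, piecewise linear, nondecreasing and at most $K$. At prices above $\gamma$ it is positive, and its left slope is at least $1$ wherever it is below $K$. The inequality therefore also holds for exporters with different costs, with $\gamma$ the largest of them. It also holds if the exporters can trade unused rights among themselves, as price takers, just before the spot market. The import curve is then $\min\{K,F_B+r(p-\gamma)^+\}$, where $F_B$ is their total day-ahead sales.
\end{remark}

\subsection{An analysis of the first model}
Without a day-ahead stage, \eqref{eq:G} holds with $\Delta=0$, so idle rights always raise the price. The reversal is due entirely to day-ahead trading. For known demand, $mu^F$ is the output of one local generator under full use. The threshold thus asks that the line be no larger than that output.

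We next determine when idle rights must occur, and how they affect social welfare. As in \cite{BMK}, welfare is the consumers' gross surplus minus the costs $\alpha$ and $\gamma$ of the quantities supplied.

\begin{corollary}\label{cor:when}
Let demand be known and $K<a$.
\begin{itemize}
\item[(a)] There is an equilibrium with $W=0$ if and only if $K_1\le(m+1)(p^F-\gamma)$. Its price is $p^F$.
\item[(b)] If \eqref{eq:thin} holds and $\gamma\le\alpha$, every equilibrium has $W=0$.
\item[(c)] If \eqref{eq:thin} holds, every equilibrium with $W>0$ has strictly higher welfare than full use.
\end{itemize}
\end{corollary}
\begin{proof}
(a) If $W=0$, then $v>0$ by (E0). Each local generator sells $mu$ by (E1) and \eqref{eq:upper}, so $p=p^F$, and \eqref{eq:upper} gives the bound on $K_1$. Conversely, under this bound the full-use outcome satisfies Lemma~\ref{lem:char}, because $\Phi_i(t)=mt$ for local generators and $\Phi_i(t)=(m+1)t$ for exporters.

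(b) Here $v\ge u>0$. If $W>0$, then $\ell>m$ and each local generator sells $\ell u$. Moreover $K>\ell v\ge\ell u$ by (E1). Hence $a-K<(m\ell+1)u<(m+1/m)K$. This says $mu^F<K$, contrary to \eqref{eq:thin}.

(c) Welfare equals $(a^2-u^2)/2-(\gamma-\alpha)(K-W)$. We have $0<u<u^F$ by Theorem~\ref{thm:main}, and $\gamma>\alpha$ by (b).
\end{proof}

For example, take $m=2$, $D=100$, $\alpha=0$, $\gamma=10$ and $K=20$. Under full use the price is $16$. If one exporter holds all the rights and may leave them idle, the unique equilibrium price is $13$, and only $9$ of the $20$ rights are used. Compulsory use raises each local profit from $507$ to $512$, and the exporter's profit from $27$ to $120$. In this market the rule benefits every generator at the expense of consumers. By (a), splitting the rights equally between two exporters also makes the price $16$ an equilibrium price.

A regulator could instead cancel the rights that are not used day-ahead, without reselling them. This does not help consumers either, even above the threshold.

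\begin{corollary}
Let demand be known and $K<a$. Any equilibrium price under cancellation is at least any equilibrium price of the unregulated market.
\end{corollary}
\begin{proof}
The function $H(p)=p+m^2(p-\alpha)+\sum_{j=1}^r\min\{K_j,(m+1)(p-\gamma)^+\}$ is strictly increasing. Without regulation, (E1) gives $H(p)\le D$. Under cancellation, exporters sell only day-ahead, and $u>0$ as before. Reducing any day-ahead sale raises the price at the rate $1/(m+1)$. As no reduction is profitable, exporters sell at most $(m+1)v^+$ and local generators have $f_i\le(m-1)u$. Hence $H(p)\ge D$.
\end{proof}

\section{Model 2: The choice of the congestion cost}

\subsection{Description of the model}
Demand is again known, and holders may leave their rights idle. For a given capacity $K$, a regulator chooses $\eta$, and hence $\gamma$, together with the allocation of the rights. Its aim is a low price in zone A. Without the line, the price is $p^0=\alpha+a/(m^2+1)$, and full use lowers it by $K/(m^2+1)$. Equilibria need not be unique, so we consider both the best and the worst one.

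\subsection{Resolution of the model}

\begin{theorem}[Lowest prices]\label{thm:eta}
Let demand be known.
\begin{itemize}
\item[(a)] Let $K<a/m$, and put
\[
u_*=\left(\frac{\sqrt{(m^2+1)a-mK}-m\sqrt{mK}}{m^2+1}\right)^2,\qquad
\kappa_*=\Bigl(\sqrt m+\sqrt{K/u_*}\Bigr)^2 .
\]
For every $\eta$ and every allocation, every equilibrium has $p\ge\alpha+u_*$. If $\gamma=\alpha+u_*$ and the rights are split equally among $r\ge\kappa_*-m$ exporters, an equilibrium with no imports attains this bound.
\item[(b)] Let
\[
K\le\frac{m(m+1)\,a}{(m^2+m+1)(m^2+m+2)},\qquad\text{and put}\qquad \bar p=p^F-\frac K{m+1}.
\]
For every $\eta$ and every allocation, some equilibrium has $p>\bar p$. If there is a single holder and $\bar p<\gamma<p^F$, every equilibrium has $p=\gamma$ and no imports. Thus $\bar p$ is the infimum of the prices that the regulator can guarantee.
\end{itemize}
\end{theorem}

\begin{proof}
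(a) In any equilibrium $u>0$, and a local generator has $\Phi_i(t)\le mt+W$. By (E2),
\[
x_i\le\inf_{t>0}\frac{(u+t)(mt+W)}t=\bigl(\sqrt{mu}+\sqrt W\bigr)^2 .
\]
Market clearing then gives
\[
a\le u+m\bigl(\sqrt{mu}+\sqrt W\bigr)^2+K-W\le u+m\bigl(\sqrt{mu}+\sqrt K\bigr)^2 ,
\]
since the middle expression increases with $W$. The last expression increases with $u$ and equals $a$ at $u=u_*$. Hence $u\ge u_*$.

For attainment, let $p=\gamma=\alpha+u_*$. Let each local generator sell $\kappa_*u_*=(\sqrt{mu_*}+\sqrt K)^2$ and each exporter sell nothing. The market clears, and (E0) and (E1) hold. For a local generator, $\Phi_i(t)=\min\{(m+r)t,\,mt+K\}$. The first term satisfies (E2) because $m+r\ge\kappa_*$. The second satisfies it by the infimum computed above.

(b) If $\gamma\le\bar p$, Corollary~\ref{cor:when}(a) gives an equilibrium with price $p^F>\bar p$. If $\gamma>\bar p$, take any equilibrium, which exists by Theorem~\ref{thm:exist}. If $p\ge\gamma$, then $p>\bar p$. If $p<\gamma$, there are no imports and each local generator sells $mu$, so $p=p^0>\bar p$.

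Now let $r=1$ and $\bar p<\gamma<p^F$. A price $p<\gamma$ is impossible, because it would equal $p^0>\gamma$. Suppose that $p>\gamma$. By Corollary~\ref{cor:when}(a) we have $W>0$, so each local generator sells $(m+1)u$, and therefore $a>(m^2+m+1)(\bar p-\alpha)$. But the bound on $K$ is equivalent to $(m^2+m+1)(\bar p-\alpha)\ge a$. Hence $p=\gamma$, and there are no imports by (E0).
\end{proof}

\subsection{Consequences for regulatory policies}
As $K\to0$, the price reduction in (a) satisfies
\[
p^0-(\alpha+u_*)\sim2\Bigl(\frac m{m^2+1}\Bigr)^{3/2}\sqrt{aK},
\]
and one exporter suffices to attain it. For a local duopoly and $K=a/100$, a full line cuts the margin $u$ by $1\%$. An empty line can cut it by about $24\%$.

A regulator that cannot select the equilibrium still has part (b). For a local duopoly and $K\le3a/28$, it can guarantee a price reduction arbitrarily close to $8/3$ times that of a full line.

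A negative congestion cost, as suggested in \cite{BMK}, does fill the line if it is large enough. Under \eqref{eq:thin}, lowering $\eta$ until $\gamma\le\alpha$ makes full use the only outcome, by Corollary~\ref{cor:when}(b). If rights were idle before, Theorem~\ref{thm:main} shows that this subsidy to imports strictly raises the price in the importing zone.

\section{Conclusion and future work}
In a two-stage Cournot market, an exporter's idle rights give local generators a reason to sell day-ahead. Under condition \eqref{eq:thin}, the additional local sales outweigh the lost imports on average. Low utilization of a small interconnector is therefore not in itself evidence of harm to consumers.

Our results concern rights held by exporters. They do not apply to rights that a local generator buys in order to block imports, nor to rules that release unused capacity to price-taking traders. We have also taken the allocation as given, leaving the primary auction aside. Finally, with several demand scenarios, Theorem~\ref{thm:main} covers every pure equilibrium, but we have not shown that one exists. Extending it to mixed strategies is a natural next step.

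\appendix

\subsection{Day-ahead market: proof of Lemma~\ref{lem:char}}\label{app:char}
Fix day-ahead sales with outcome $(p,x)$, and let $R(q)=D-q-\sum_{j\ne i}S_j(q)$ be the residual demand of $i$. The price is a continuous nonincreasing function of $f_i$, with highest value $q_+$ at $f_i=0$. When the price is $q$, generator $i$ earns $U(q)=(q-c_i)R(q)$. By \eqref{eq:spot}, $R(p+t)=x_i-\Phi_i(t)$ for $t>0$. So (E2) says exactly that $U(p+t)\le U(p)$ for all $t>0$.

\emph{Necessity.} The choice $f_i=0$ never makes a loss, which gives (E0) when $\mu_i<0$. If $\mu_i=0$ and $x_i>0$, switching to $f_i=0$ raises the price above $c_i$ and gives a positive profit. This proves (E0).

Let $\mu_i>0$. If $\sigma_i>0$, prices slightly below $p$ are attainable, and the left slope of $R$ at $p$ is at most $-\ell$. The left derivative of $U$ at $p$ must be nonnegative, which gives (E1). Next, all prices in $[p,q_+]$ are attainable. For $q\ge q_+$ we have $R(q)\le R(q_+)\le q-c_i$, and $R$ has slope at most $-1$, so $U$ is nonincreasing there. This gives (E2).

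\emph{Sufficiency.} Put $f_j=K_j$ if $\sigma_j=0$, and $f_j=x_j-\mu_j^+$ otherwise. These sales are nonnegative by (E1), and they produce $(p,x)$. A generator with $\mu_i\le0$ has $f_i=0$, so it can only lower the price and cannot gain.

Let $\mu_i>0$. Raising the price is unprofitable by (E2). If $\sigma_i=0$, then $f_i=K_i$ and the generator cannot lower the price. If $\sigma_i>0$, the choice of the $f_j$ gives $R(p-t)\le x_i+\ell t$. For $0<t\le\mu_i$, (E1) then gives $U(p-t)\le(\mu_i-t)(x_i+\ell t)\le\mu_ix_i$. Larger $t$ gives a nonpositive profit. \qed

\subsection{Existence: proof of Theorem~\ref{thm:exist}}\label{app:exist}
We lift the caps of the largest holders one at a time, and stop as soon as the remaining holders are content to use all their rights. The failure of the earlier attempts will give the lower bounds on slack that (E2) requires.

For $0\le j\le r$, put
\begin{gather*}
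L_j=\sum_{l>j}K_l,\qquad M_j(q)=m(q-\alpha)^++j(q-\gamma)^+,\\
\ell_j(q)=m\one_{\{q>\alpha\}}+j\one_{\{q>\gamma\}},\qquad n_j(q)=m\one_{\{q\ge\alpha\}}+j\one_{\{q\ge\gamma\}} .
\end{gather*}
The interval-valued map $q\mapsto q+L_j+[\ell_j(q),n_j(q)]\,M_j(q)$ is a strictly increasing function with its jumps filled in, and its range is $\mathbb R$. So there is a unique $p_j$ such that
\[
D=p_j+L_j+\kappa_jM_j(p_j)\quad\text{for some }\kappa_j\in[\ell_j(p_j),n_j(p_j)].
\]
By monotonicity,
\begin{equation}\label{eq:mono}
q+L_j+\ell_j(q)M_j(q)\le D\quad\Longrightarrow\quad p_j\ge q .
\end{equation}
Call $j$ \emph{admissible} if $j=r$ or $K_{j+1}\le(n_j(p_j)+1)(p_j-\gamma)$. Let $h$ be the least admissible index, and write $p=p_h$, $\kappa=\kappa_h$ and $n=n_h(p)$.

Our candidate has price $p$. Each local generator sells $\kappa u^+$, each exporter $j\le h$ sells $\kappa v^+$, and each exporter $j>h$ sells $K_j$. The market clears, and the exporters' slacks satisfy $\sigma_1\ge\dots\ge\sigma_h$.

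\medskip\noindent\textbf{Step 1: if $h\ge1$ and $v>0$, then}
\begin{equation}\label{eq:slack}
\sigma_h>M/n,\qquad\text{where } M=M_{h-1}(p)=mu^++(h-1)v .
\end{equation}
Write $\sigma=\sigma_h$ and suppose that $n\sigma\le M$. We show that $h-1$ is admissible, which is a contradiction. Put $\varepsilon=n-\kappa\ge0$ and $\delta=(\sigma-\varepsilon v)^+/n$. Then
\[
D=p+L_{h-1}-\sigma+\kappa M,\qquad K_h\le n(v+\delta).
\]
Since $n_{h-1}(q)\ge n-1$ for $q\ge p$, the index $h-1$ is admissible whenever $p_{h-1}\ge p+\delta$.

If $\delta=0$, this follows from \eqref{eq:mono} at $q=p$, because $\ell_{h-1}(p)\le\kappa-1$ and $\sigma\le M$.

If $\delta>0$, then $\sigma>0$, so $M>0$ and $n\ge2$. Take $q=\alpha$ if $p<\alpha<p+\delta$, and $q=p+\delta$ otherwise. On $(p,q]$ we have $\ell_{h-1}=n-1$. Hence
\begin{align*}
q+L_{h-1}+\ell_{h-1}(q)M_{h-1}(q)-D
&\le\sigma+(\varepsilon-1)M+\bigl((n-1)^2+1\bigr)\delta\\
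&=\Bigl[\frac{n^2-n+2}{n}\,\sigma-M\Bigr]+\varepsilon\Bigl[M-\Bigl(n-2+\frac2n\Bigr)v\Bigr].
\end{align*}
The first bracket is at most $n\sigma-M\le0$. If $\varepsilon>0$, then $p=\alpha$ and $n=m+h$, so $M=(h-1)v\le(n-2)v$ and the second bracket is negative. By \eqref{eq:mono}, $p_{h-1}\ge q$. This settles the case $q=p+\delta$.

In the other case, $p<\alpha\le p_{h-1}$. Then $\kappa=n=h$ and $\sigma\le M/n<v$, so $K_h\le(h+1)v$. Also $n_{h-1}(p_{h-1})+1=m+h\ge h+1$. So $h-1$ is again admissible, and \eqref{eq:slack} is proved.

It follows that $\sigma_j>0$ for all $j\le h$; when $v\le0$ this is trivial. The candidate is thus feasible, and (E1) holds because $\kappa\ge\ell_h(p)=\ell$. Condition (E0) holds because $h<r$ implies $v>0$. It remains to prove (E2).

We shall use the following inequality. For $0\le d<n$, $\mu>0$ and $\sigma\ge d\mu/n$,
\begin{equation}\label{eq:key}
(n-d)t+d\min\{t,\sigma\}\ge\frac{n\mu t}{\mu+t}\qquad(t>0).
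\end{equation}
It is clear for $t\le\sigma$. For $t>\sigma$, it follows from
$\frac{n\mu t}{\mu+t}-(n-d)t\le(\sqrt n-\sqrt{n-d})^2\mu\le d^2\mu/n\le d\sigma$.

\medskip\noindent\textbf{Step 2: (E2) for the exporters.}
Here $v>0$. For $i\le h$ we have $\Phi_i(t)\ge(n-h+1)t+(h-1)\min\{t,\sigma_h\}$. So (E2) follows from \eqref{eq:slack}, from \eqref{eq:key} with $d=h-1$, and from $\kappa\le n$.

Let $i>h$. If $h=0$ or $t\le\sigma_h$, then $\Phi_i(t)\ge(n+1)t\ge K_it/v$, because $h$ is admissible. Otherwise
\[
\Phi_i(t)=\Phi_h(t)+\sigma_h\ge\frac{(\kappa v+\sigma_h)t}{v+t}=\frac{K_ht}{v+t}\ge\frac{K_it}{v+t}.
\]

\medskip\noindent\textbf{Step 3: (E2) for the local generators.}
Here $u>0$. If $h=0$ or $v<0$, then $\kappa=m$ and $\Phi_i(t)\ge mt$, which suffices. Otherwise $n=m+h$, and $\Phi_i$ equals
\[
\Phi(t)=mt+\sum_{l\le h}\min\{t,\sigma_l\}.
\]
If $u\le v$, then $\sigma_h\ge hu/n$ by \eqref{eq:slack}, and \eqref{eq:key} with $d=h$ suffices.

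So let $u>v\ge0$, and suppose that (E2) fails. Then $\Phi(t)-\kappa ut/(u+t)$ attains a negative minimum at some $t>0$. As $\Phi$ is concave, it is differentiable at this point. Its slope there is an integer $b_0=\kappa u^2/(u+t)^2$ with $m\le b_0<\kappa$. Putting $z=\sqrt{\kappa b_0}\in(b_0,\kappa)$, we obtain
\begin{equation}\label{eq:fail}
\Phi(t)<\frac{\kappa ut}{u+t}=(\kappa-z)u .
\end{equation}

Take any integer $b$ with $b_0\le b<\kappa$. Put $j=b-m$, so that $0\le j<h$, and put $T=\sum_{j<l\le h}\sigma_l$. Then $D=p+L_j-T+\kappa M_j(p)$. Let
\[
\delta=\frac{(\kappa-b)M_j(p)-T}{b^2+1}.
\]
We claim that $\kappa v+\sigma_{j+1}=K_{j+1}>(b+1)(v+\delta)$. If $\delta>0$, then $p_j=p+\delta$ and $n_j(p_j)=b$, so the claim says that $j$ is not admissible. If $\delta\le0$, it holds because $\sigma_{j+1}>0$ and either $v=0$ or $\kappa=n\ge b+1$.

Multiply the claim by $(b^2+1)/(b+1)$, and use $M_j(p)=m(u-v)+bv\ge(u-v)+bv$. This gives
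\begin{equation}\label{eq:level}
\frac{b^2+1}{b+1}\,\sigma_{j+1}+T>(\kappa-b)(u-v)+\Bigl(\kappa+1-\frac{2\kappa}{b+1}\Bigr)v .
\end{equation}
Exactly $b_0-m\le j$ of the slacks $\sigma_1,\dots,\sigma_h$ exceed $t$, so $\sigma_{j+1}\le t$. The left side of \eqref{eq:level} is therefore at most $b\sigma_{j+1}+T=\Phi(\sigma_{j+1})\le\Phi(t)$. We now choose $b$ to obtain a contradiction.

\emph{Case 1: $v=0$.} With $b=b_0$, \eqref{eq:level} gives $\Phi(t)>(\kappa-b_0)u$, contrary to \eqref{eq:fail}.

\emph{Case 2: $v>0$ and $b_0\ge2$.} Take $b=\lfloor z\rfloor$. Then $(b+1)(z+1)>z^2\ge2\kappa$. So the coefficients of $u-v$ and of $v$ in \eqref{eq:level} are both at least $\kappa-z$, contrary to \eqref{eq:fail}.

\emph{Case 3: $v>0$ and $b_0=1$.} Now $m=1$, $\kappa=z^2\ge2$ is an integer, $t=(z-1)u$ and $\Phi(t)=t+W$. So \eqref{eq:fail} says that $W<(z-1)^2u$. Since $j=b-1$, we have $W\ge(b-1)\sigma_{j+1}+T\ge b\sigma_{j+1}$. As $\frac{b^2+1}{b+1}=b-1+\frac2{b+1}$, the left side of \eqref{eq:level} is at most
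\[
\Bigl(1+\frac2{b(b+1)}\Bigr)W<\bigl((z-1)^2+\theta\bigr)u,\qquad\text{where }\theta=\frac{2(z-1)^2}{b(b+1)} .
\]
This contradicts \eqref{eq:level} if both coefficients there are at least $(z-1)^2+\theta$, that is, if
\[
2z-1-b\ge\theta\qquad\text{and}\qquad\frac{2z(b+1-z)}{b+1}\ge\theta .
\]
For $\kappa=2$, take $b=1$: both left sides equal $2\sqrt2-2$, and $\theta=3-2\sqrt2$. For $\kappa\ge3$, take $b=\lceil z\rceil<\kappa$. The second inequality holds because $b+1-z\ge1$ and $bz\ge(z-1)^2$. The first follows from this table.
\[
\begin{array}{c|cccc}
\kappa&3\text{ to }5&6\text{ to }9&10\text{ to }16&\ge17\\\hline
2z-1-b&>0.46&>0.89&>1&>2\\
\theta&\le1/3&\le2/3&\le9/10&<2
\end{array}
\]
So (E2) holds in all cases, and the candidate is an equilibrium outcome by Lemma~\ref{lem:char}. \qed

\subsection{A market with two borders: proof of Remark~\ref{rem:non}}\label{app:non}
Let $D=2205$. There is one local generator, with cost $0$. Exporter $X$ has cost $0$ and cap $1015$. Nine exporters from another zone have cost $99$. One of them, $Y$, has cap $12.5$, and the other eight have cap $2205$.

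Suppose that there is an equilibrium. If $p\le99$, then (E0) and \eqref{eq:upper} give $D\le12\cdot99+1015=2203$, which is false. So $p>99$, all margins are positive, and the eight large caps do not bind. By (E1) and \eqref{eq:upper}, a generator with slack sells $\ell\mu_i$, and a generator at its cap needs $K_i\le(\ell+1)\mu_i$. There are four cases.
\begin{itemize}
\item Neither $X$ nor $Y$ is at its cap. Then $\ell=11$, and $X$ sells $11p>1015$.
\item Both are. Then $\ell=9$ and $82p=8305.5$, so $10p<1015$.
\item Only $Y$ is. Then $\ell=10$ and $101p=10112.5$, so $11(p-99)<12.5$.
\item Only $X$ is. Then $\ell=10$ and $p=100$. The local generator sells $1000$, and $Y$ has slack $2.5$. Condition (E2) fails for the local generator, since $\Phi_i(5)=47.5<5000/105$.
\end{itemize}
Each case is impossible. \qed

\subsection{Full use: proof of Lemma~\ref{lem:full}}\label{app:full}
With imports fixed at $K$, the derivative in $f_i$ of a local generator's profit in scenario $s$ is $((m-1)u_s-f_i)/(m+1)$ where $u_s>0$, and $u_s-f_i$ where $u_s<0$. Both expressions decrease with $f_i$, and the second is at most the first when $u_s\le0$. The expected profit is therefore concave in $f_i$. The stated sales give $u_s=u^F_s>0$ and make the expected derivative vanish, so they form an equilibrium.

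In any equilibrium, the same comparison gives $f_i\le((m-1)\E u)^+$. If total local day-ahead sales exceeded $m(m-1)\E u^F$, we would have $\E u<\E u^F$, which contradicts this bound. So $u_s\ge u^F_s>0$ in every scenario. The first-order conditions then give $f_i=(m-1)\E u$, and market clearing gives $\E u=\E u^F$. \qed

\end{document}
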